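# Optimal Robust Convergence of Multi-Agent Systems with a Uniform Processing Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamically decoupled agents whose responses are unknown apart from a gain bound. Each agent has immediate access to its own signals, and every message between agents takes the same known time. The task is to reach the equilibrium of a prescribed static linear interconnection as fast as possible in the worst case. We find the optimal exponential rate exactly, for any number of multivariable agents and any interconnection that satisfies a structured small-gain condition. For linear time-invariant (LTI) agents and controllers, the rate is obtained by minimizing a structured singular value over one constant block-diagonal matrix. The proof rests on a parameterization of all robustly stable closed loops whose diagonal blocks are strict contractions. For nonexpansive nonlinear agents with infinite-dimensional signals, the rate is given by a linear matrix inequality, and no nonlinear or time-varying controller satisfying a linear-span condition improves on it. In both cases, constant gains and delay lines suffice. As an application, we compute the largest uncertainty under which LTI controllers can synchronize unstable first-order agents.

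## 1 Introduction

When the vehicles of a fleet cooperate, each reacts to its own measurements at once but hears from the others only after a processing delay. Kashyap and Lessard [1] solved the linear quadratic Gaussian (LQG) problem for this information structure. Their controller relies on exact models, since every agent simulates the agents downstream of it. We keep the information structure and ask how fast the agents can be coordinated when their behavior is not known.

We describe Agent $i\in\{1,\dots,N\}$ by an input-output map

$$w_i=\Delta_i(z_i),\tag{1}$$

where $z_i$ and $w_i$ each have $k_i$ components. The maps may differ between agents and may contain offsets. All we know is that their incremental gain is at most one.

Communication follows a directed graph, as in [1]. We write $j\to i$ if $j\ne i$ and the graph has a path from $j$ to $i$. Agent $i$ then receives the signals of Agent $j$ after a delay $\tau>0$. An LTI controller $z=Mw$ therefore has the form

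$$z_i=M_{ii}(s)w_i+\sum_{j\to i}e^{-s\tau}\tilde M_{ij}(s)w_j.\tag{2}$$

If the agents have known decoupled dynamics and $\Delta_i$ is only the modeling error, then (2) describes the nominal closed loop seen by the errors. Our limits on $M$ thus hold whatever the nominal dynamics are. The optimal $M$ can be implemented directly when each agent can set $z_i$ and measure $w_i$.

The goal is specified by a constant matrix $X$. The network should settle at the equilibrium it would have under the instantaneous interconnection

$$z=Xw.\tag{3}$$

For example, suppose the agents must minimize $\sum_i f_i(z_i)+\frac12z^\top Cz$, where $C\succeq0$ is known and each $f_i$ is an unknown function with curvature in $[m,L]$, $m>0$. Writing $\nabla f_i(z_i)=\frac{L+m}2z_i+\frac{L-m}2\Delta_i(z_i)$ gives (1) and (3) with $X=-(L-m)((L+m)I+2C)^{-1}$. We seek the controller with the best guaranteed rate of convergence.

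**Main contribution.** We solve this problem exactly. For LTI agents and controllers, provided the structured singular value satisfies $\mu(X)<1$, the optimal rate $\lambda$ is given by

$$e^{-\lambda\tau}=\inf_\Gamma\mu(X_\Gamma).$$

Here $\Gamma$ ranges over constant block-diagonal strict contractions and $X_\Gamma$ is an explicit Möbius transform of $X$. It is enough for each agent to close one static local loop and broadcast one signal. Observers, predictors and filters of any order cannot increase the rate.

For nonlinear agents the same statement holds with $\mu$ replaced by its diagonally scaled upper bound. There, optimality extends to nonlinear and time-varying controllers with unlimited local computation, provided they satisfy a span condition and the signal space is infinite-dimensional.

Section 2 fixes notation and states the problem. Section 3 gives the parameterization and the two optimality theorems. Section 4 describes what each agent implements. Section 5 shows how to compute the rate and treats synchronization, and Section 6 concludes. The longer proofs are in the appendices.

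### 1.1 Literature review

With exact models, constraints such as (2) lead to convex synthesis problems [2]. The LQG problem is solved in [1] by splitting it into columns and applying loop shifting [3] to each. Stability margins are known for the delay-free decentralized linear quadratic regulator on acyclic graphs [4], and discrete-time $\mathcal H_\infty$ synthesis with communication delays is treated in [5].

Independent uncertainty in each agent leads instead to $\mu$-synthesis [6], which is neither convex nor separable by columns. For a single loop, optimal margins follow from Nevanlinna–Pick interpolation [7]. Its structured counterpart [8] has no comparably explicit solution, even without delays.

Wave variables make interconnections of passive or conic systems stable for every constant delay [9], [10], [11]. These results give sufficient conditions, as does dissipativity-based network synthesis [12]. Guaranteed uncertainty radii for delay-free synchronization are derived in [13], and consensus rates under delay are optimized over static gains in [14]. The controller used here is a wave-variable scheme, and in discrete time it is a form of Peaceman–Rachford splitting [15], [16]. We do not claim this architecture as new. Our contribution is to show that, once tuned, it cannot be improved.

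Lower bounds under a span condition are standard in optimization [17]. For minimizing a sum of functions over a network, bounds of the optimal order are due to Arjevani and Shamir [18] and Scaman et al. [19]. Exact bounds for a single fixed-point problem appear in [20]. We borrow from these works the idea of a chain that can be explored only one link at a time, and from [21] the idea of building hard instances from semidefinite programs. To our knowledge, neither the exact rate for a general interconnection nor the parameterization of Section 3.1 has appeared before.

## 2 Preliminaries

**Transfer matrices.** Let $\mathbb C_0$ be the open right half-plane and $\mathcal H_\infty$ the bounded analytic matrix functions on it. Such a function is *Schur* if its norm is at most one, and *inner* if it is also unitary almost everywhere on the imaginary axis. A function is *real* if it is real on the positive real axis.

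The Smirnov class $\mathcal N^+$ consists of the quotients $f/g$ with $f,g\in\mathcal H_\infty$ and $g$ outer. We use three standard facts [22, Ch. II]:

- $\mathcal N^+$ is an algebra.
- It contains every analytic function with positive real part.
- A member with bounded boundary values lies in $\mathcal H_\infty$, with the same bound.

**Block structure.** Let $n=k_1+\dots+k_N$ and partition $n\times n$ matrices by agent. A matrix *conforms* to the graph if its $(i,j)$ block vanishes unless $j=i$ or $j\to i$. Products and inverses of conforming matrices conform. We write $\mathcal S_\tau$ for the conforming matrices over $\mathcal N^+$ whose off-diagonal blocks have entries in $e^{-s\tau}\mathcal N^+$. This is the structure (2), and $\mathcal S_0$ is its delay-free version.

**Uncertainty.** Let $\boldsymbol\Delta$ be the set of complex block-diagonal matrices of norm less than one. With $\operatorname{spr}$ denoting spectral radius, define

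$$\mu(X)=\sup_{\Delta\in\boldsymbol\Delta}\operatorname{spr}(X\Delta),\qquad \bar\mu(X)=\inf_D\|DXD^{-1}\|,$$

where $D=\operatorname{blkdiag}(\sqrt{d_i}\,I)$ with $d_i>0$. The function $\mu$ is continuous, $\|X_{ii}\|\le\mu(X)\le\bar\mu(X)$, and $\mu=\bar\mu$ when $N\le3$ [6].

For $r>0$, we have $\mu(X)>r$ exactly when $w=\Delta Xw$ for some $w\neq0$ and some $\Delta\in r^{-1}\boldsymbol\Delta$. Equivalently, there is a nonzero complex pair $(z,w)$ with

$$z=Xw,\qquad\text{and for each }i:\quad |z_i|>r|w_i|\ \text{ or }\ (z_i,w_i)=0.\tag{4}$$

We call $M$ *robust* if $\mu(M(s))\le1$ for all $s\in\mathbb C_0$. For $M\in\mathcal H_\infty$, this is equivalent to stability with all real rational agents of $\mathcal H_\infty$ norm less than one (Lemma 15).

### 2.1 Delay

The systems that agree with a given $F$ during the first $\tau$ time units and have gain at most one form the set

$$\mathcal G(F)=\{G\text{ Schur}:\ G-F\in e^{-s\tau}\mathcal H_\infty\}.$$

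**Lemma 1** (Adamyan–Arov–Krein). *Let $F\in\mathcal H_\infty$ be real and square with $\|F\|_\infty<1$. There are real Schur functions $P,Q,A,B$ of the same size, with $\det A$ and $\det B$ outer, such that*

$$W=\begin{bmatrix}P&e^{-s\tau/2}A\\ e^{-s\tau/2}B&Q\end{bmatrix}\tag{5}$$

*is inner and*

$$\mathcal G(F)=\{P+e^{-s\tau}A\,\varepsilon(I-Q\varepsilon)^{-1}B:\ \varepsilon\text{ Schur}\}.\tag{6}$$

This is the classical description of all solutions of the matrix Nehari problem with symbol $e^{s\tau}F$, multiplied by $e^{-s\tau}$ [23], [24, Ch. 7]. It applies because the Hankel operator has norm less than one. The coefficients are given by explicit formulas in that operator, so they are real when $F$ is.

For $s\in\mathbb C_0$, the matrices $A(s)$ and $B(s)$ are invertible and $W(s)$ is a contraction. It follows that $\|Q(s)\|<1$.

### 2.2 Wave variables

Throughout, $\Gamma=\operatorname{blkdiag}(\Gamma_i)$ is real with $\|\Gamma\|<1$. It defines the *waves*

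$$a_i=(I-\Gamma_i\Gamma_i^\top)^{-1/2}(z_i-\Gamma_iw_i),\qquad b_i=(I-\Gamma_i^\top\Gamma_i)^{-1/2}(w_i-\Gamma_i^\top z_i).\tag{7}$$

The inverse transformation is (7) with $-\Gamma_i$ in place of $\Gamma_i$. Expanding the squares gives

$$J(z_i,w_i):=|z_i|^2-|w_i|^2=|a_i|^2-|b_i|^2.\tag{8}$$

We identify quadratic forms with their matrices, so $J=\operatorname{diag}(I,-I)$. If $\mu(X)\le1$, then $I-\Gamma^\top X$ is invertible, and $z=Xw$ is equivalent to $a=X_\Gamma b$, where

$$X_\Gamma=(I-\Gamma\Gamma^\top)^{-1/2}(X-\Gamma)(I-\Gamma^\top X)^{-1}(I-\Gamma^\top\Gamma)^{1/2}.\tag{9}$$

By (4) and (8), $\mu(X_\Gamma)\le1$ as well.

**Lemma 2.** *Let $\Phi$ be a real quadratic form in $(z_i,w_i)$ such that some real linear combination of $\Phi$ and $J$ is positive definite. Then, for some $\Gamma_i$ and some symmetric $\Phi_a,\Phi_b$, we have $\Phi=a_i^\top\Phi_aa_i-b_i^\top\Phi_bb_i$.*

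**Proof.** The two forms can be diagonalized simultaneously. Hence $\mathbb R^{2k_i}$ splits into two $k_i$-dimensional subspaces, orthogonal for both forms, on which $J$ is positive definite and negative definite respectively. The negative subspace is a graph $z_i=\Gamma_iw_i$ with $\|\Gamma_i\|<1$, so it is $\{a_i=0\}$. By (8), its $J$-orthogonal complement is $\{b_i=0\}$. ∎

### 2.3 Problem statement

**Assumption 3.** The matrix $X$ is real, conforms to the graph, and satisfies $\mu(X)<1$.

The last condition says that the ideal interconnection (3) is well posed for all constant complex gains of norm at most one. Our answers are expressed through

$$r_{\rm lin}=\inf_\Gamma\mu(X_\Gamma),\qquad r_{\rm nl}=\inf_\Gamma\bar\mu(X_\Gamma).\tag{10}$$

**LTI agents.** A real controller $M$ *achieves rate* $\lambda>0$ if

$$M(0)=X,\qquad M(\cdot-\lambda)\in\mathcal H_\infty\cap\mathcal S_\tau,\qquad M(\cdot-\lambda)\text{ is robust}.\tag{11}$$

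The first condition fixes the equilibrium. By Lemma 15, the others say that the closed loop is analytic and bounded on $\operatorname{Re}s>-\lambda$ for all real rational agents with $\|\Delta_i(\cdot-\lambda)\|_\infty<1$.

**Nonlinear agents.** Here each component of $z_i$ and $w_i$ takes values in a real Hilbert space $\mathcal E$, and matrices act by taking linear combinations of components. The agents are arbitrary nonexpansive maps $\Delta_i:\mathcal E^{k_i}\to\mathcal E^{k_i}$. If $\bar\mu(X)<1$, the contraction principle shows that (1) and (3) have a unique solution $(z^\star,w^\star)$.

Controllers start from rest at $t=0$. Some restriction on them is needed, since otherwise an agent could identify its whole map and transmit it. We use the customary one [17], [18], [19].

**Definition 4.** Let $\mathcal V_i(t)=\{0\}$ for $t<0$. For $t\ge0$, let $\mathcal V_i(t)$ be the smallest closed subspace $\mathcal V\subseteq\mathcal E$ that satisfies $\Delta_i(\mathcal V^{k_i})\subseteq\mathcal V^{k_i}$ and contains $\mathcal V_j(t-\tau)$ for $j=i$ and for all $j\to i$. A controller satisfies the *span condition* if $z_i(t)\in\mathcal V_i(t)^{k_i}$ for all $i$ and $t$.

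An agent may thus probe its own map infinitely often at no cost in time. It may also take limits, and combine what it has seen with coefficients that depend on time and on the data in any way.

## 3 Optimal controller

We first describe the robust closed loops that have the structure (2). We then find the fastest one, and finally turn to nonlinear agents.

### 3.1 Parameterization of robust closed loops

**Theorem 5.** *Let $M\in\mathcal S_\tau$ be real with $\|M_{ii}\|_\infty<1$ for all $i$. Apply Lemma 1 to each $M_{ii}$, and collect the resulting functions in block-diagonal matrices $P,Q,A,B$. The following are equivalent.*

*(i) $M$ is robust.*

*(ii) For some robust $H\in\mathcal S_0$,*

$$M=P+e^{-s\tau}A\,H(I-QH)^{-1}B.\tag{12}$$

*Moreover, for any functions $W_1,\dots,W_N$ supplied by Lemma 1 and any robust $H\in\mathcal S_0$, formula (12) defines a robust element of $\mathcal S_\tau$.*

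**Proof.** See Appendix B. ∎

In (12), Agent $i$ is attached to one end of the lossless two-port $W_i$, which takes time $\tau/2$ to cross. The other ends meet at a hub $H$, which must be robust but is subject to no delay constraint. The theorem plays the role that loop shifting plays in [1]: it confines the delay to local blocks.

**Remark 6.** Every robust $M$ has $\|M_{ii}\|_\infty\le1$. The theorem therefore applies to $\theta M$ for every $0<\theta<1$.

### 3.2 Optimal controller for LTI agents

For each $\Gamma$, define the *wave controller* by

$$a(t)=X_\Gamma\,b(t-\tau),\qquad b(t)=0\ \text{ for }t<0.\tag{13}$$

**Theorem 7.** *Suppose Assumption 3 holds and let $\lambda>0$. Some LTI controller, rational or not, achieves rate $\lambda$ if and only if $\mu(X_\Gamma)\le e^{-\lambda\tau}$ for some $\Gamma$. In that case the wave controller achieves rate $\lambda$. The supremum of the achievable rates is therefore $\tau^{-1}\log(1/r_{\rm lin})$.*

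**Proof.** See Appendix C. ∎

### 3.3 Optimal controller for nonlinear agents

**Theorem 8.** *Suppose Assumption 3 holds and $\bar\mu(X)<1$.*

*(i) If $\|DX_\Gamma D^{-1}\|\le r$, then for every $\mathcal E$ and all nonexpansive agents, the wave controller is well posed, satisfies the span condition, and gives*

$$|D(b(t)-b^\star)|\le r^{\lfloor t/\tau\rfloor+1}\,|Db^\star|\qquad(t\ge0),\tag{14}$$

*where $b^\star$ is the wave at equilibrium.*

*(ii) If $\mathcal E$ is infinite-dimensional, there are affine nonexpansive agents, with self-adjoint linear parts and $w^\star\ne0$, for which every controller satisfying the span condition gives*

$$\left|S\begin{bmatrix}z(t)-z^\star\\ w(t)-w^\star\end{bmatrix}\right|\ \ge\ r_{\rm nl}^{\lfloor t/\tau\rfloor+1}\left|S\begin{bmatrix}z^\star\\ w^\star\end{bmatrix}\right|\tag{15}$$

*for all $t\ge0$ and all real matrices $S$ with $2n$ columns.*

**Proof.** See Appendix E. ∎

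By (7) and (13), the signals $z$ and $w$ converge at the same rate as $b$. The optimal rate in this setting is thus $\tau^{-1}\log(1/r_{\rm nl})$.

**Remark 9.** If some $\Gamma$ and $D$ attain $r_{\rm nl}$, take $S$ to be the map $(z,w)\mapsto Db$. Then (14) and (15) coincide, so the wave controller minimizes the worst-case relative error in $Db$ at every instant. Also, the agents in (ii) are gradients of quadratic functions. The rate is therefore optimal for the minimization problem of Section 1 as well.

## 4 Agent-level controllers

Solving (7) for $z_i$ shows that the wave controller asks Agent $i$ to apply

$$z_i(t)=\Gamma_iw_i(t)+(I-\Gamma_i\Gamma_i^\top)^{1/2}\Big((X_\Gamma)_{ii}\,b_i(t-\tau)+\sum_{j\to i}(X_\Gamma)_{ij}\,b_j(t-\tau)\Big)\tag{16}$$

and to broadcast $b_i(t)$. The sum involves only available signals because $X_\Gamma$ conforms to the graph.

### 4.1 Interpretation of the optimal controller

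Each agent transmits $k_i$ components, whatever the size of the network, and stores only its own wave over the last $\tau$ time units. It does not simulate any other agent.

The choice $\Gamma=0$ runs (3) with every signal delayed, and gives the factor $\mu(X)$ per delay. The local loop $\Gamma_i$ replaces $X$ by $X_\Gamma$, and by (8) it leaves the uncertainty set unchanged. Theorems 7 and 8 say that this change of variables captures the whole benefit of having local measurements early.

**Remark 10.** The guarantee extends to nonlinear agents with memory. Suppose that, for some constants $c_i$ and all $T$,

$$\int_0^Te^{2\lambda t}J(z_i-z_i^\star,w_i-w_i^\star)\,dt\ge-c_i,$$

and let $\|DX_\Gamma D^{-1}\|\le r<e^{-\lambda\tau}$. Along any locally square-integrable solution, (8) and (13) show that $E(T)=\int_0^Te^{2\lambda t}|D(b-b^\star)|^2dt$ satisfies $E(T)\le c+r^2e^{2\lambda\tau}E(T)$ for a constant $c$. Hence $E$ is bounded.

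## 5 Characterizing the rate

Let $R_i$ be the matrix of the map $w\mapsto((Xw)_i,w_i)$. For $Z\succ0$, define

$$\chi(Z)=\min\{c:\ \Lambda\preceq Z\preceq c\Lambda\text{ for some diagonal }\Lambda\succ0\}.$$

This is the condition number of $Z$ after optimal diagonal scaling.

**Theorem 11.** *Suppose Assumption 3 holds.*

*(i) For $0<r<1$, we have $r>r_{\rm nl}$ if and only if there are scalars $d_i$ and symmetric matrices $\Phi_i$ with*

$$d_i>0,\qquad\Phi_i\succ d_iJ,\qquad\Phi_i\succ r^2d_iJ,\qquad\sum_iR_i^\top\Phi_iR_i\prec0.\tag{17}$$

*(ii) If $N\le3$, then $r_{\rm lin}=r_{\rm nl}$.*

*(iii) If all $k_i=1$ and $X_s=DXD^{-1}$ is symmetric for some $D$, then*

$$r_{\rm lin}=r_{\rm nl}=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad\chi=\chi\big((I+X_s)(I-X_s)^{-1}\big).\tag{18}$$

**Proof.** See Appendix D. ∎

Thus $r_{\rm nl}$ can be found by bisection on a linear matrix inequality, and the proof recovers $\Gamma$ from any solution. The gains do not depend on $\tau$, and the optimal rate is inversely proportional to $\tau$.

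### 5.1 Synchronization example

Consider $N\ge2$ agents with $k_i=1$ on a strongly connected graph. Let $\pi$ be a vector of positive weights that sum to one, and put $\bar\pi=\max\{\frac12,\pi_1,\dots,\pi_N\}$.

**Corollary 12.** *Let $0<\rho<1$, and let $X=-\rho\mathbf 1\pi^\top$ or $X=-\rho(I-\mathbf 1\pi^\top)$. Then $r_{\rm lin}=r_{\rm nl}=e^{-\lambda\tau}$, where*

$$\sinh(\lambda\tau)=\frac{\sqrt{1-\rho^2}}{2\rho\sqrt{\bar\pi(1-\bar\pi)}}.\tag{19}$$

**Proof.** See Appendix F. ∎

Neither the weights nor the number of agents affect the rate until a single agent holds more than half of the total weight.

The first choice of $X$ describes agents that must agree on the minimizer of $\sum_i\pi_if_i$, with $\rho=(L-m)/(L+m)$. For $\bar\pi=\frac12$, formula (19) gives the factor $(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$ per delay. This special case recovers the known Peaceman–Rachford rate [16] and is consistent with [18].

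The second choice describes synchronization of the unstable agents

$$\dot x_i=px_i+u_i+w_i,\qquad w_i=\Delta_iz_i,\qquad z_i=\rho u_i,$$

where $p>0$ and $\rho$ is the relative size of an LTI actuator error. Let $u=-Kx$, with $K$ real, proper, and of the form (2). Put $T=K((s-p)I+K)^{-1}$. Then

$$u=-T\,(x(0)+w),\qquad x=\frac{I-T}{s-p}\,(x(0)+w),\qquad M=-\rho T.$$

We say that $K$ *synchronizes with weights $\pi$* if $T\in\mathcal H_\infty$ and $T(p)=I-\mathbf 1\pi^\top$. Each nominal agent then follows $e^{pt}\pi^\top x(0)$ up to a square-integrable error, and the map from $w$ to the disagreement $(I-\mathbf 1\pi^\top)x$ is stable. We say that $K$ *tolerates* $\rho$ if $M$ is robust.

**Corollary 13.** *The supremum of the levels $\rho$ tolerated by LTI controllers that synchronize with weights $\pi$ is*

$$\rho^\star=\big(1+4\bar\pi(1-\bar\pi)\sinh^2(p\tau)\big)^{-1/2}.\tag{20}$$

*In particular, $\rho^\star=1/\cosh(p\tau)$ if no weight exceeds one half.*

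**Proof.** For $\rho<1$, the requirements say that $M(\cdot+p)$ achieves rate $p$ for $X=-\rho(I-\mathbf 1\pi^\top)$. Theorem 7 and (19) then give $\rho\le\rho^\star$. Levels $\rho\ge1$ are excluded too, since a controller that tolerates $\rho$ tolerates every smaller level.

Conversely, let $\rho<\rho'<\rho^\star$. Theorem 7 gives $T'\in\mathcal H_\infty\cap\mathcal S_\tau$ with $T'(p)=I-\mathbf 1\pi^\top$ and $\rho'T'$ robust. Put $T=\frac{p+\omega_0}{s+\omega_0}T'$. The value at $p$ is unchanged, and $\rho T$ is robust for large $\omega_0$. The controller $K=(s-p)T(I-T)^{-1}$ is proper and has the form (2). ∎

If the local measurements were delayed too, the margin would be $e^{-p\tau}$. For equal weights and $p\tau=1$, immediate local feedback raises it from $0.37$ to $0.65$.

## 6 Conclusion

For gain-bounded agents with a uniform processing delay, the optimal rate of convergence to a static linear interconnection is determined by the finite-dimensional problems (10). A tuned wave controller is enough, both among LTI controllers and, for infinite-dimensional signals, among all controllers that satisfy the span condition.

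Several questions remain open. Theorem 5 describes robust closed loops at all frequencies, but we optimized under a specification at a single point. Synchronizing agents with several unstable poles, or minimizing an LQG cost subject to robust stability, would require optimizing the two-ports $W_i$ themselves. We also do not know whether a finite formula exists when the delay grows with the number of hops.

## Appendices

### A Two auxiliary lemmas

**Lemma 14.** *If $F\in\mathcal S_0$ and $\det(I-tF(s))\ne0$ for all $s\in\mathbb C_0$ and $t\in[0,1]$, then $(I-F)^{-1}\in\mathcal S_0$.*

**Proof.** The eigenvalues of $I-F(s)$ avoid $(-\infty,0]$. With the principal logarithm, $h=\operatorname{tr}\log(I-F)$ is therefore analytic, and $|\operatorname{Im}h|<n\pi$. So $e^{-h/(2n)}$ has positive real part and lies in $\mathcal N^+$. Its $2n$-th power is $1/\det(I-F)$, and Cramer's rule finishes the proof. ∎

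**Lemma 15.** *A matrix $M\in\mathcal H_\infty$ is robust if and only if $(I-M\Delta)^{-1}\in\mathcal H_\infty$ for every real rational block-diagonal $\Delta\in\mathcal H_\infty$ with $\|\Delta\|_\infty<1$.*

**Proof.** This is the usual small-$\mu$ theorem, which we verify for irrational $M$. If $M$ is robust, then $|\det(I-M\Delta)|\ge(1-\|\Delta\|_\infty)^n$, so the inverse is bounded.

Otherwise, $\operatorname{spr}(M(s)\Delta_1)>1$ for some $s\in\mathbb C_0$ and $\Delta_1\in\boldsymbol\Delta$. The same inequality holds on a boundary set of positive measure. Indeed, if it did not, the functions $\operatorname{tr}\big((M\Delta_1)^\ell\big)$ would be bounded by $n$ on $\mathbb C_0$ for all $\ell$.

So there is an $\omega\ne0$ such that, for all small $\sigma>0$, the matrix $I-M(\sigma+\mathrm i\omega)\Delta_2$ is singular for some block-diagonal $\Delta_2$ with $\|\Delta_2\|\le\|\Delta_1\|$. Fix a norm bound between $\|\Delta_1\|$ and $1$, and interpolate the values $\Delta_2$ and $\overline{\Delta_2}$ at $\sigma\pm\mathrm i\omega$, block by block. The Pick matrix has positive definite diagonal blocks of order $1/\sigma$ and bounded off-diagonal blocks. A rational interpolant therefore exists for small $\sigma$. Averaging it with $\overline{\Delta(\bar s)}$ makes it real. ∎

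### B Proof of Theorem 5

**Sufficiency.** Let $H\in\mathcal S_0$ be robust. Since $tQ(s)\in\boldsymbol\Delta$ for $t\in[0,1]$, Lemma 14 gives $(I-QH)^{-1}\in\mathcal S_0$. Hence (12) lies in $\mathcal S_\tau$.

Fix $s\in\mathbb C_0$ and introduce hub signals through

$$\begin{bmatrix}z_i\\ \hat w_i\end{bmatrix}=W_i(s)\begin{bmatrix}w_i\\ \hat z_i\end{bmatrix}.\tag{21}$$

Because $A_i(s)$ and $B_i(s)$ are invertible, (21) is a linear bijection between $(z_i,w_i)$ and $(\hat z_i,\hat w_i)$. Under it, $z=M(s)w$ is equivalent to $\hat z=H(s)\hat w$. Contractivity of $W_i(s)$ gives $J(z_i,w_i)\le J(\hat z_i,\hat w_i)$. A pair satisfying (4) for $M(s)$ with $r=1$ would thus give such a pair for $H(s)$. So $M$ is robust. This proves (ii)$\Rightarrow$(i) and the last assertion.

**Necessity.** Let $M$ be robust. Every block of $M-P$ has entries in $e^{-s\tau}\mathcal N^+$, and $\det A$ and $\det B$ are outer. Therefore

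$$U=e^{s\tau}A^{-1}(M-P)B^{-1}\in\mathcal S_0.$$

For $s\in\mathbb C_0$, define

$$\mathcal A_i(s)=\{e^{-s\tau}B_i\Delta_i(I-P_i\Delta_i)^{-1}A_i:\ \|\Delta_i\|<1\},\qquad\mathcal B_i(s)=\{\Delta_i-Q_i:\ \|\Delta_i\|<1\}.$$

Both sets contain zero, and $\mathcal B_i(s)$ is convex. So is $\mathcal A_i(s)$. Indeed, the matrices $C=\Delta_i(I-P_i\Delta_i)^{-1}$ are exactly the solutions of $C^*C\prec(I+P_iC)^*(I+P_iC)$, and this condition is convex because $P_i^*P_i\preceq I$.

We prove the following by induction on $\ell=0,\dots,N$.

*Claim $\ell$.* For every $s\in\mathbb C_0$, we have $\det(I-U(s)Y)\ne0$ whenever $Y=\operatorname{blkdiag}(Y_i)$, with $Y_i\in\mathcal B_i(s)$ for $i\le\ell$ and $Y_i\in\mathcal A_i(s)$ for $i>\ell$.

Claim $0$ is the robustness of $M$, since

$$\det(I-M\Delta)=\det(I-P\Delta)\,\det\!\big(I-Ue^{-s\tau}B\Delta(I-P\Delta)^{-1}A\big).\tag{22}$$

Assume Claim $\ell-1$. For each $i\ne\ell$, fix a constant strict contraction $\Delta_i$. Let $Y_i(s)$ be the corresponding element of $\mathcal B_i(s)$ if $i<\ell$, and of $\mathcal A_i(s)$ if $i>\ell$. These are $\mathcal H_\infty$ functions of $s$. Let $Y^0$ have these diagonal blocks, with zero in position $\ell$.

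By convexity, Claim $\ell-1$ applies to $tY^0(s)$ for all $t\in[0,1]$. Lemma 14 then shows that

$$V=\big[(I-UY^0)^{-1}U\big]_{\ell\ell}$$

has entries in $\mathcal N^+$. If $Y$ is obtained by inserting a block $Y_\ell$ in position $\ell$ of $Y^0$, then

$$\det(I-UY)=\det(I-UY^0)\det(I-VY_\ell).\tag{23}$$

Put $G=P_\ell+e^{-s\tau}A_\ell VB_\ell$. By Claim $\ell-1$, the last factor in (23) is nonzero for all $Y_\ell\in\mathcal A_\ell(s)$. As in (22), this says that $\det(I-G(s)\Delta_\ell)\ne0$ whenever $\|\Delta_\ell\|<1$. Hence $G$ is Schur.

The function $e^{s\tau}(G-P_\ell)=A_\ell VB_\ell$ lies in $\mathcal N^+$ and has bounded boundary values, so it lies in $\mathcal H_\infty$. Thus $G\in\mathcal G(M_{\ell\ell})$. By (6), $V=\varepsilon(I-Q_\ell\varepsilon)^{-1}$ for some Schur function $\varepsilon$. For $\|\Delta_\ell\|<1$ we obtain

$$\det\big(I-V(\Delta_\ell-Q_\ell)\big)=\frac{\det(I-\varepsilon\Delta_\ell)}{\det(I-\varepsilon Q_\ell)}\ne0.$$

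Together with (23), this proves Claim $\ell$.

Claim $N$ says that $\det(I+UQ-U\Delta)\ne0$ for all $\Delta\in\boldsymbol\Delta$. Taking $\Delta=(1-t)Q(s)$ and applying Lemma 14 gives $H:=(I+UQ)^{-1}U\in\mathcal S_0$. Since

$$\det(I-H\Delta)=\frac{\det(I+UQ-U\Delta)}{\det(I+UQ)}\ne0,$$

the hub $H$ is robust. Finally, $U=H(I-QH)^{-1}$, which is (12). ∎

### C Proof of Theorem 7

Put $r=e^{-\lambda\tau}$.

**Sufficiency.** Suppose $\mu(X_\Gamma)\le r$. Then $Y(s)=e^{-s\tau}X_\Gamma$ is bounded and satisfies $\mu(Y(s))\le1$ on $\operatorname{Re}s>-\lambda$. The wave controller has transfer matrix

$$M=Y_{-\Gamma}=\Gamma+(I-\Gamma\Gamma^\top)^{1/2}\,Y(I+\Gamma^\top Y)^{-1}(I-\Gamma^\top\Gamma)^{1/2}.$$

Since $|\det(I+\Gamma^\top Y)|\ge(1-\|\Gamma\|)^n$, we have $M(\cdot-\lambda)\in\mathcal H_\infty\cap\mathcal S_\tau$. This function is robust by the observation following (9), and $M(0)=X$.

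**Necessity.** Let $M$ achieve rate $\lambda$ and fix $0<\theta<1$. Apply Theorem 5 to $\theta M(\cdot-\lambda)$, whose value at $s=\lambda$ is $\theta X$. Denote its diagonal blocks by $F_i$. Using (21) at $s=\lambda$, define

$$\hat J_i(z_i,w_i)=|\hat z_i|^2-|\hat w_i|^2.$$

This form has real coefficients and signature $(k_i,k_i)$. By (6),

$$\hat J_i(z_i,w_i)\le0\iff z_i=G(\lambda)w_i\ \text{ for some }G\in\mathcal G(F_i).\tag{24}$$

For the forward implication, choose a constant contraction $\varepsilon$ with $\hat z_i=\varepsilon\hat w_i$.

*Step 1: choice of $\Gamma_i$.* Every $G\in\mathcal G(F_i)$ has $\|G(\lambda)\|<1$. Otherwise the maximum principle would give unit vectors $u,v$ with $u^*G(s)v\equiv1$. That is impossible, because $G-F_i\to0$ as $\operatorname{Re}s\to\infty$ and $\|F_i\|_\infty<1$.

By (24), $J<0$ at every nonzero point where $\hat J_i\le0$. Finsler's lemma [25] states that if one real quadratic form is negative on the nonzero null vectors of another, then some linear combination of the two is definite. Lemma 2 therefore provides $\Gamma_i$ such that

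$$\hat J_i=a_i^*\Phi_aa_i-b_i^*\Phi_bb_i.$$

On $\{b_i=0\}$ the form $J$ is positive definite, so $\hat J_i$ is too. Thus $\Phi_a\succ0$, and the signature forces $\Phi_b\succ0$.

*Step 2: the effect of the delay.* We claim that

$$\hat J_i(z_i,w_i)\le0\ \Longrightarrow\ |a_i|\le r|b_i|.\tag{25}$$

Let $u$ be a unit eigenvector for the smallest eigenvalue $\alpha$ of $\Phi_a$, and $v$ a unit eigenvector for the largest eigenvalue $\beta$ of $\Phi_b$. Put $\eta=\sqrt{\beta/\alpha}$. Then $\hat J_i\le0$ implies $|a_i|\le\eta|b_i|$, so it suffices to show that $\eta\le r$.

Both points $(a_i,b_i)=(\pm\eta u,v)$ have $\hat J_i=0$. Let $G^\pm\in\mathcal G(F_i)$ correspond to them through (24), and let $G^\pm_{\Gamma_i}$ be their transforms (9). These transforms are Schur by (8), and $G^\pm_{\Gamma_i}(\lambda)v=\pm\eta u$.

The map $G\mapsto G_{\Gamma_i}$ is Lipschitz on the closed unit ball, and $e^{s\tau}(G^+-G^-)$ is bounded. Hence

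$$h(s)=\tfrac12e^{s\tau}\,u^*\big(G^+_{\Gamma_i}(s)-G^-_{\Gamma_i}(s)\big)v$$

lies in $\mathcal H_\infty$. Its boundary values have modulus at most one, so $\eta/r=h(\lambda)\le1$. This proves (25).

*Step 3: the bound on $\mu$.* Suppose $\mu((\theta X)_\Gamma)>r$. By (4), there is a nonzero pair with $z=\theta Xw$ such that each agent has either $|a_i|>r|b_i|$ or zero signals. By (25), each agent then has either $|\hat z_i|>|\hat w_i|$ or zero signals. Since $\hat z=H(\lambda)\hat w$, this contradicts $\mu(H(\lambda))\le1$. Hence $\mu((\theta X)_\Gamma)\le r$.

*Step 4: the limit $\theta\to1$.* The matrix $\Gamma$ depends on $\theta$. Since $F_i\in\mathcal G(F_i)$, statements (24) and (25) apply to every pair $(\theta X_{ii}w_i,w_i)$. With (8), they give

$$(1-r^2)|b_i|^2\le|b_i|^2-|a_i|^2\le|w_i|^2.$$

Substituting $b_i=(I-\Gamma_i^\top\Gamma_i)^{-1/2}(I-\theta\Gamma_i^\top X_{ii})w_i$ yields

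$$\|(I-\Gamma_i^\top\Gamma_i)^{-1/2}\|\le\frac1{\sqrt{1-r^2}\,(1-\|X_{ii}\|)}.$$

The right side is finite by Assumption 3 and does not depend on $\theta$. So $\Gamma$ converges to a strict contraction along some sequence $\theta\to1$. By continuity of $\mu$, the limit satisfies $\mu(X_\Gamma)\le r$. ∎

### D Proof of Theorem 11

(i) The inequality $\|DX_\Gamma D^{-1}\|<r$ says that

$$\sum_id_i\big(|a_i|^2-r^2|b_i|^2\big)<0\quad\text{whenever }z=Xw,\ w\ne0.\tag{26}$$

Suppose (26) holds. By (8), its $i$-th summand exceeds $d_iJ$ by $d_i(1-r^2)|b_i|^2$, and it exceeds $r^2d_iJ$ by $d_i(1-r^2)|a_i|^2$. Adding a small multiple of the identity to each summand gives a solution of (17).

Conversely, let (17) hold. Lemma 2 applies to $\Phi_i$ and provides $\Gamma_i$. The two lower bounds on $\Phi_i$ give $\Phi_a\succ d_iI$ and $\Phi_b\prec r^2d_iI$. Hence $\Phi_i\succeq d_i(|a_i|^2-r^2|b_i|^2)$, and the last inequality in (17) gives (26).

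(ii) This follows from $\mu=\bar\mu$.

(iii) Since $D$ commutes with $\Gamma$, we may assume that $X=X_s$. Then $\|X\|=\mu(X)<1$, so $Z=(I+X)(I-X)^{-1}\succ0$. Let $\Lambda=(I+\Gamma)(I-\Gamma)^{-1}$, which ranges over all positive diagonal matrices.

By (7), $b+a=\Lambda^{-1/2}(w+z)$ and $b-a=\Lambda^{1/2}(w-z)$. Also, $z=Xw$ means $w+z=Z(w-z)$. Therefore

$$X_\Gamma=(\tilde Z-I)(\tilde Z+I)^{-1},\qquad\tilde Z=\Lambda^{-1/2}Z\Lambda^{-1/2}.$$

This matrix is symmetric, so $\mu$ and $\bar\mu$ both equal its norm. If $\tilde Z$ has condition number $c$, the best scalar multiple of $\Lambda$ puts its extreme eigenvalues at $c^{\pm1/2}$. The norm is then $(\sqrt c-1)/(\sqrt c+1)$. Minimizing over $\Lambda$ gives (18). ∎

### E Proof of Theorem 8

(i) With $w_i=\Delta_i(z_i)$, equation (16) is a fixed-point equation for $z_i(t)$ with Lipschitz constant at most $\|\Gamma_i\|<1$. It has a unique solution. By induction on $\lfloor t/\tau\rfloor$, the fixed-point iteration started at zero stays in $\mathcal V_i(t)^{k_i}$, so the span condition holds.

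By (8) and nonexpansiveness, $|b_i-b_i^\star|\le|a_i-a_i^\star|$. Since $a^\star=X_\Gamma b^\star$,

$$|D(b(t)-b^\star)|\le|DX_\Gamma(b(t-\tau)-b^\star)|\le r\,|D(b(t-\tau)-b^\star)|.$$

Iterating back to negative times gives (14).

(ii) Put $r=r_{\rm nl}\le\bar\mu(X)<1$. If $r=0$, any nonzero constant agents will do, so let $r>0$.

*Step 1: a dual certificate.* By Theorem 11(i), the system (17) is infeasible. The range of the linear map

$$(\Phi,d)\mapsto\Big(\{\Phi_i-d_iJ\},\ \{\Phi_i-r^2d_iJ\},\ \{d_i\},\ -\sum_iR_i^\top\Phi_iR_i\Big)$$

therefore misses the interior of the product of positive semidefinite cones. By separation, some nonzero element $(\{S_i^+\},\{S_i^-\},\{\nu_i\},\Omega)$ of that product is orthogonal to the range. Orthogonality means

$$S_i^++S_i^-=R_i\Omega R_i^\top,\qquad\operatorname{tr}(JS_i^+)+r^2\operatorname{tr}(JS_i^-)=\nu_i\ge0.\tag{27}$$

We have $\Omega\ne0$, since otherwise (27) would make every term vanish.

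*Step 2: vectors with these Gram matrices.* Choose $w^0\in\mathbb R^{n\times4n}$ with $w^0(w^0)^\top=\Omega$. We regard its rows as $n$ components in $\mathcal E_0=\mathbb R^{4n}$. The $2k_i\times4n$ matrices

$$R_iw^0\qquad\text{and}\qquad\begin{bmatrix}(S_i^+)^{1/2}&(S_i^-)^{1/2}&0\end{bmatrix}$$

have the same Gram matrix of rows, so they differ by an orthogonal right factor. Consequently, each agent has an orthogonal splitting $\mathcal E_0=\mathcal E_i^+\oplus\mathcal E_i^-$ such that the projections of the rows of $R_iw^0$ onto $\mathcal E_i^\pm$ have Gram matrix $S_i^\pm$.

*Step 3: the agents.* Choose mutually orthogonal copies of $\mathcal E_0$ in $\mathcal E$, called levels $0,1,2,\dots$. Let $w^\star$ equal $r^\ell w^0$ on level $\ell$, and put $z^\star=Xw^\star$. For Agent $i$, regroup the levels into the mutually orthogonal cells

$$\mathcal C_{i,0}=(\mathcal E_i^-\text{ on level }0),\qquad\mathcal C_{i,\ell+1}=(\mathcal E_i^+\text{ on level }\ell)\oplus(\mathcal E_i^-\text{ on level }\ell+1).$$

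Let $z_{i,\ell}$ and $w_{i,\ell}$ be the componentwise projections of $z_i^\star$ and $w_i^\star$ onto $\mathcal C_{i,\ell}$. By (27),

$$|z_{i,\ell+1}|^2-|w_{i,\ell+1}|^2=r^{2\ell}\big(\operatorname{tr}(JS_i^+)+r^2\operatorname{tr}(JS_i^-)\big)\ge0.$$

So for each $\ell\ge1$, some self-adjoint contraction of $\mathcal C_{i,\ell}^{k_i}$ sends $z_{i,\ell}$ to $w_{i,\ell}$. If $w_{i,\ell}=0$, take zero. Otherwise take a reflection that exchanges the directions of the two vectors, multiplied by the ratio of their lengths.

Let $L_i$ be the direct sum of these maps, extended by zero, and define

$$\Delta_i(z_i)=L_iz_i+w_{i,0}.$$

These agents are nonexpansive, and $\Delta_i(z_i^\star)=w_i^\star$. Thus $(z^\star,w^\star)$ is their equilibrium.

*Step 4: one level per delay.* The subspace $\mathcal W_{i,\ell}=\mathcal C_{i,0}\oplus\dots\oplus\mathcal C_{i,\ell}$ contains levels $0,\dots,\ell-1$ and is contained in the sum of levels $0,\dots,\ell$. Moreover, $\Delta_i$ maps $\mathcal W_{i,\ell}^{k_i}$ into itself. Induction on $\ell$ in Definition 4 gives $\mathcal V_i(t)\subseteq\mathcal W_{i,\ell}$ for all $i$ and all $t<(\ell+1)\tau$.

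With $\ell=\lfloor t/\tau\rfloor$, both $z(t)$ and $w(t)$ therefore vanish on every level beyond $\ell$. The part of $S(z^\star,w^\star)$ on those levels has norm $r^{\ell+1}|S(z^\star,w^\star)|$. This proves (15). ∎

### F Proof of Corollary 12

Let $v_i=\sqrt{\pi_i}$ and $\kappa=(1+\rho)/(1-\rho)$. Conjugation by $\operatorname{diag}(v)$ turns $\mathbf 1\pi^\top$ into $vv^\top$. Inversion and positive scalar factors do not change $\chi$. For both choices of $X$, Theorem 11(iii) thus requires $\chi(Z)$ for

$$Z=\kappa I-(\kappa-1)vv^\top.$$

We show that

$$\frac{(\chi-1)^2}{\chi}=4\bar\pi(1-\bar\pi)\,\frac{(\kappa-1)^2}{\kappa}.\tag{28}$$

Formula (19) follows, because (18) gives $\sinh(\lambda\tau)=2\sqrt\chi/(\chi-1)$, and $(\kappa-1)^2/\kappa=4\rho^2/(1-\rho^2)$.

*No weight exceeds one half.* Taking $\Lambda=I$ gives $\chi\le\kappa$. The weights are the side lengths of a closed, possibly degenerate, planar polygon. So $\sum_i\pi_i\zeta_i=0$ for some complex $\zeta_i$ of modulus one. The unit vector $y=(v_i\zeta_i)$ is orthogonal to $v$. If $\Lambda\preceq Z\preceq c\Lambda$, then

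$$\kappa=y^*Zy\le c\,y^*\Lambda y=c\,v^\top\Lambda v\le c\,v^\top Zv=c.$$

Hence $\chi=\kappa$, which is (28).

*One weight exceeds one half.* Say $\pi_1=\bar\pi>\frac12$. Write $v=\sqrt{\bar\pi}\,e_1+\sqrt{1-\bar\pi}\,e'$, where $e'$ is a unit vector orthogonal to $e_1$. The plane spanned by $e_1$ and $e'$ is invariant under $Z$, and $Z=\kappa I$ on its orthogonal complement. On the plane, $Z$ has matrix $\begin{bmatrix}\alpha&-\gamma\\-\gamma&\beta\end{bmatrix}$ with determinant $\kappa$, where

$$\alpha=\kappa-(\kappa-1)\bar\pi,\qquad\beta=\kappa-(\kappa-1)(1-\bar\pi),\qquad\gamma=(\kappa-1)\sqrt{\bar\pi(1-\bar\pi)}.$$

Put $\eta=\gamma/\sqrt{\alpha\beta}$. Every diagonal form takes the same value at the two vectors $e_1/\sqrt\alpha\pm e'/\sqrt\beta$, while $Z$ takes the values $2(1\mp\eta)$. Hence $\chi\ge(1+\eta)/(1-\eta)$.

For the reverse inequality, let $\Lambda_0=\operatorname{diag}(\alpha,\beta,\dots,\beta)$. The bounds $(1-\eta)\Lambda_0\preceq Z\preceq(1+\eta)\Lambda_0$ hold on the plane. They hold on its complement too, because $\alpha\le\beta$ and therefore

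$$0\le\kappa-\beta=(\kappa-1)(1-\bar\pi)\le\gamma\le\eta\beta.$$

So $\chi=(1+\eta)/(1-\eta)$, and $(\chi-1)^2/\chi=4\eta^2/(1-\eta^2)=4\gamma^2/\kappa$. This is (28). ∎
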